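# Near-Optimal Keys for Private Comparison via Function Secret Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the key size of 2-party function secret sharing for comparison, with $n$-bit inputs, $\ell$-bit outputs and security parameter $\lambda$. For $\ell=n$, AriaNN obtains about $n(\lambda+2n)$ bits. The best known schemes from a pseudorandom generator obtain about $n(\lambda+\ell)$ bits.

We give a perfectly correct scheme from any pseudorandom generator with keys of about $n(\lambda+\ell/w)$ bits, for any $w\le n$. Evaluation makes $O(n2^w/w)$ calls to the generator. When $\ell=O(\lambda)$, a comparison key is therefore asymptotically as short as an equality key, with polynomial-time evaluation.

We also prove lower bounds in the random oracle model, for $n$ in a suitable range. Every scheme with polynomial-time evaluation needs keys of $\Omega(n\lambda/\log\lambda)$ bits, even for one-bit outputs. Within a class that contains the tree-based schemes and allows arbitrary non-linear computation, the optimal key size is $\Theta(n\lambda+n\ell/\log\lambda)$, and our scheme attains it.

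## 1 Introduction

Function secret sharing (FSS) [4, 5] lets two parties evaluate a non-linear function on a masked value in one round. The cost lies in the preprocessing, since each gate consumes a fresh pair of keys. In private machine learning, most of these gates are comparisons.

**Use case.** We consider the setting of AriaNN [13]. A dealer gives two honest-but-curious parties keys for
$$f_{\alpha,\beta}(x)=\beta\cdot\mathbb 1[x\le\alpha],$$
where $\alpha$ has $n$ bits and the *payload* $\beta$ lies in a group of order $2^\ell$. AriaNN takes $\beta=1\in\mathbb Z_{2^n}$. Spline gates and authenticated outputs use longer, secret payloads [3].

**Contributions.**

- We reduce the key size to $n(\lambda+1)+\lambda+(\lceil n/w\rceil+1)\ell$ bits (Theorem 1). With $w=\lceil\log\lambda\rceil$, this divides the $n\ell$ term of earlier schemes by about $\log\lambda$.
- We prove a lower bound of $\Omega(n\lambda/\log(\lambda T))$ bits for every scheme whose evaluation makes $T$ random oracle calls (Theorem 2). Nothing is assumed about the dealer or about the form of the keys.
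- For oblivious schemes in which the parties differ on $O(n)$ calls, we prove a lower bound of $\Omega(n\lambda+n\ell/\log(nT))$ bits (Theorem 3). It matches Theorem 1 for all $w\ge\log n$.

**Related work.** The tree-based approach is due to Boyle, Gilboa and Ishai [4, 5]. Ryffel, Tholoniat, Pointcheval and Bach [13] obtain comparison keys of $n(\lambda+2n+4)+\lambda+2n$ bits, including an $n$-bit share of the mask. Boyle et al. [3] obtain $n(\lambda+\ell+2)+\lambda+\ell$ bits. Half-Tree [8] lowers the computation but keeps one payload correction per level. Grotto [14] and Sigma [9] derive comparison from an equality key when the output is shared in $\mathbb Z_2$. Arithmetic shares then require further interaction.

Our construction is an elementary combination of known tools. It uses the incremental point functions of Boneh et al. [2], the relation between sibling nodes from [8], and the classical use of wide trees for partial sums [6, 12].

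The lower bounds take most of the work. The closest result is by Gilboa and Weber [7], who bound the evaluation time of FSS for multidimensional boxes and related classes through dynamic data structures. We know of no earlier $\omega(\lambda+n+\ell)$ bound on the key size of unrestricted comparison schemes. We use the heavy-query learner of Impagliazzo and Rudich [10] and Barak and Mahmoody [1], and the halving argument from online learning [11]. Section 4.4 treats key generation as an update to a data structure, an idea from [7].

## 2 Background

**Notations.** We identify $\{0,1\}^n$ with $\{0,\dots,2^n-1\}$, and $x[1]$ is the most significant bit of $x$. The group $\mathbb G$ is abelian of order $2^\ell$, with elements written on $\ell$ bits. Logarithms are in base 2. Shannon entropy and mutual information are written $H$ and $I$.

### 2.1 Function Secret Sharing

A *comparison scheme* consists of a randomized algorithm $\mathsf{KeyGen}(\alpha,\beta)$, which outputs two $m$-bit keys $k_0,k_1$, and a deterministic algorithm $\mathsf{Eval}$. With probability 1, for all $x$,
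$$\mathsf{Eval}(0,k_0,x)+\mathsf{Eval}(1,k_1,x)=f_{\alpha,\beta}(x).$$
The scheme is secure if each key alone can be simulated without $(\alpha,\beta)$. In our construction each key is pseudorandom.

### 2.2 Security Model of the Lower Bounds

All algorithms have access to a uniformly random function $\mathcal O$ with finite domain and $\kappa$-bit answers. $\mathsf{Eval}$ makes at most $T$ calls, and $\mathsf{KeyGen}$ is unrestricted.

**Definition 2.1 (Privacy).** A scheme is *$\lambda$-private* for a family of functions if the following holds for each $j\in\{0,1\}$ and any two functions of the family. No distinguisher making at most $2^\lambda$ oracle calls tells the two distributions of $k_j$ apart with advantage above $1/5$. Its computation is otherwise unbounded.

**Definition 2.2 (Oblivious schemes).** Let oracle inputs be pairs (label, string). A scheme is *oblivious* if:

- each $x$ has a fixed list of distinct labels, and $\mathsf{Eval}(j,k,x)$ makes exactly one call under each of them, in that order;
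- for fixed $j$, $k$ and $\mathcal O$, the call under a label is the same for all $x$ that use this label.

Its *divergence* $d$ is the largest number of labels under which the two parties make different calls, over all honest executions.

The strings and the outputs may be arbitrary functions of the key and of earlier answers. When calls are labelled by tree nodes, the schemes of [3, 13] and ours are oblivious with $d=O(n)$.

We use one elementary fact repeatedly.

**Fact 2.3.** If each value of a random variable $X$ determines a set $P$ of points and the values of $\mathcal O$ on $P$, then $H(X)\ge\kappa\,\mathbb E|P|$.

Indeed, each value of $X$ has probability at most $2^{-\kappa|P|}$.

## 3 Function Secret Sharing Primitives

Let $G:\{0,1\}^\lambda\to\{0,1\}^\lambda\times\{0,1\}^\lambda\times\{0,1\}\times\mathbb G$ be a pseudorandom generator.

**Theorem 1.** *For every $1\le w\le n$ there is a perfectly correct comparison scheme with keys of*
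$$n(\lambda+1)+\lambda+(\lceil n/w\rceil+1)\,\ell$$
*bits. $\mathsf{KeyGen}$ makes $2(n+1)$ calls to $G$, and $\mathsf{Eval}$ makes at most $1+(2^w-1)\lceil n/w\rceil$. If a distinguisher tells one key from a uniform string with advantage $\varepsilon$, then one of essentially the same size breaks $G$ with advantage $\varepsilon/(n+1)$.*

### 3.1 Prefix Test

**Intuition.** Strings of length at most $n$ are the nodes of a binary tree, and the prefixes of $\alpha$ form the *special path*. At each node a party holds a seed and a control bit. The two control bits differ on the special path, and the two states are equal elsewhere. We attach a payload correction only to the depths in
$$\mathcal C=\{i<n: w\text{ divides }i\}\cup\{n\}.$$

> **Algorithm 1.** $\mathsf{KeyGen}(\alpha,\beta)$
>
> 1. For $j=0,1$, sample a root seed $s_j\in\{0,1\}^\lambda$ and set $t_j\leftarrow j$.
> 2. For $i=0,\dots,n$:
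>    - Compute $(\sigma_j^0,\sigma_j^1,\tau_j,g_j)\leftarrow G(s_j)$ for $j=0,1$.
>    - If $i\in\mathcal C$, set $C_i\leftarrow(t_0-t_1)(\beta-g_0+g_1)$.
>    - If $i<n$, let $a=\alpha[i+1]$. Set $CW_i\leftarrow\sigma_0^{1-a}\oplus\sigma_1^{1-a}$ and $\theta_i\leftarrow\tau_0\oplus\tau_1\oplus a\oplus1$. Then update $(s_j,t_j)\leftarrow(\sigma_j^a\oplus t_jCW_i,\ \tau_j\oplus t_j(\theta_i\oplus a))$ for $j=0,1$.
> 3. The key $k_j$ consists of the root seed of party $j$ and all the $CW_i$, $\theta_i$ and $C_i$.

Party $j$ starts at the root with its root seed and the bit $j$. Suppose that it has state $(s,t)$ at a node $u$ of depth $i$, and let $G(s)=(\sigma^0,\sigma^1,\tau,g)$. Its state at the child $uc$ is
$$\big(\sigma^c\oplus t\,CW_i,\ \ \tau\oplus t(\theta_i\oplus c)\big).$$
If $i\in\mathcal C$, its *share at $u$* is $p_j(u)=(-1)^j(g+tC_i)$.

**Correctness.** We check the invariant by induction on the depth. It holds at the root, and equal states have equal children.

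Let $u$ be on the special path, at depth $i$, and let $a=\alpha[i+1]$. Exactly one party applies the corrections. The XOR of the control bits at $uc$ is thus $\tau_0\oplus\tau_1\oplus\theta_i\oplus c=a\oplus c\oplus1$, which equals 1 exactly when $c=a$. For $c\ne a$, the XOR of the seeds is $\sigma_0^c\oplus\sigma_1^c\oplus CW_i=0$. This proves the invariant.

Write $p=p_0+p_1$. Off the special path the shares cancel. On it, $t_0-t_1=\pm1$, so $p(u)=g_0-g_1+(t_0-t_1)C_i=\beta$. Hence
$$p(u)=\beta\cdot\mathbb 1[u\text{ is a prefix of }\alpha]\qquad\text{whenever }|u|\in\mathcal C.\tag{1}$$

### 3.2 Comparison

#### 3.2.1 Intuition

The depths in $\mathcal C$ cut $x$ into blocks of at most $w$ bits. If $x<\alpha$, then $\alpha$ is larger on the first block where they differ. The parties detect this by adding their shares over all larger values of the block, so one correction serves $w$ levels. When more than half of the values are larger, they subtract the others from the share at the top of the block.

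> **Algorithm 2.** $\mathsf{Eval}(j,k_j,x)$
>
> 1. Set $out\leftarrow p_j(x)$.
> 2. For each block $e$ of $x$, let $u$ be the part of $x$ before $e$, and let $e'$ range over $\{0,1\}^{|e|}$.
>    - If $e[1]=1$, add $\sum_{e'>e}p_j(ue')$ to $out$.
>    - If $e[1]=0$, add $p_j(u)-\sum_{e'\le e}p_j(ue')$ to $out$.
> 3. Return $out$.

#### 3.2.2 Correctness

By (1), $p(u)=\sum_{e'}p(ue')$. In both cases the block therefore contributes $\sum_{e'>e}p(ue')$ to the sum of the two outputs. This equals $\beta$ if $x$ and $\alpha$ first differ in this block and $\alpha$ is larger. It equals 0 otherwise. The blocks together contribute $\beta\cdot\mathbb 1[x<\alpha]$, and Step 1 contributes $\beta\cdot\mathbb 1[x=\alpha]$.

#### 3.2.3 Security

Appendix A shows that each key is pseudorandom.

#### 3.2.4 Computation and Communication Complexity

The key size follows from $|\mathcal C|=\lceil n/w\rceil+1$. Every $e'$ used in Step 2 has the same first bit as $e$. A block thus needs only the subtree rooted at $u\,e[1]$, down to the end of the block, which has at most $2^w-1$ nodes. One call per node and one call at the root give the count in Theorem 1.

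| Scheme | $n=\ell=32$ | $n=\ell=64$ | $n=32,\ \ell=128$ | Nodes expanded |
|---|---|---|---|---|
| AriaNN [13] | 6432 | 16832 | – | $\approx n$ |
| Boyle et al. [3] | 5344 | 12608 | 8512 | $\approx n$ |
| Ours, $w=2$ | 4800 | 10496 | 6432 | $\le1.5n+1$ |
| Ours, $w=4$ | 4544 | 9472 | 5408 | $\le3.75n+1$ |
| Ours, $w=8$ | 4416 | 8960 | 4896 | $\le32n$ |
| Equality only [5] | 4320 | 8512 | 4416 | $\approx n$ |

*Table 1. Key size in bits for $\lambda=128$. No row includes the share of the mask or uses early termination.*

In the random oracle model, we use $\mathcal O(u,\cdot)$ as the generator at node $u$. The scheme is then oblivious with $d\le n+1$. With $\lambda'$-bit seeds, each hybrid step of Appendix A costs at most $(q+1)/2^{\lambda'}$ against $q$ calls. Seeds of $\lambda+O(\log n)$ bits therefore give $\lambda$-privacy.

## 4 Lower Bounds on the Key Size

Throughout this section, $\lambda$ is sufficiently large and $n\ge6\log\lambda$.

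**Theorem 2.** *There is a constant $c>0$ such that the following holds when $n+\log T\le c\lambda$. For any fixed $\beta\ne0$, every scheme that is $\lambda$-private for $\{f_{\alpha,\beta}\}_\alpha$ has*
$$m=\Omega\!\left(\frac{n\lambda}{\log(\lambda T)}\right).$$

**Theorem 3.** *For every constant $c_1$ there is $c>0$ such that the following holds when $n(n+\log T)\le c\lambda$. Every oblivious scheme with $d\le c_1n$ and $\kappa\le c_1(\lambda+\ell)$ that is $\lambda$-private for $\{f_{\alpha,\beta}\}_{\alpha,\beta}$ has*
$$m=\Omega\!\left(n\lambda+\frac{n\ell}{\log(nT)}\right).$$

### 4.1 Counting Collisions

**Intuition.** An observer follows both evaluations and learns every likely oracle call. A *collision* is a call common to both parties that the observer has missed. We show that each collision uses up $\Omega(\lambda)$ bits of key. We then show that, if collisions are few, one party can enumerate their positions and learn about $\alpha$.

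**The experiment.** Fix $\beta\neq0$ and $K=2^v$ with $\lambda^5\le K\le2^n$. Let $h=\lfloor n/v\rfloor$. Draw uniform digits $a_1,\dots,a_h\in\{0,\dots,K-1\}$, and generate keys for $\alpha=\sum_ia_i2^{n-iv}$. Put $y_j(x)=(-1)^j\mathsf{Eval}(j,k_j,x)$ and $y_j(2^n)=0$.

There are $h$ stages. In stage $i$, the interval of inputs with leading digits $a_1,\dots,a_{i-1}$ is cut into $K$ equal parts $[x_a,x_{a+1})$. Party 0 and then party 1 compute
$$Y_j^{(i)}=\big(y_j(x_a)-y_j(x_{a+1})\big)_{0\le a<K}.$$
By correctness, $Y_0^{(i)}-Y_1^{(i)}$ equals $\beta$ at position $a_i$ and 0 elsewhere.

A party never repeats one of its own calls. It pads each stage with idle steps to exactly $(K+1)T$ steps. There are $L=2h(K+1)T$ steps in all, and $\log L\le\lambda/192$ when $c$ is small.

The observer keeps a record $R$ of everything it receives. Let $P$ be the set of points it has queried, and let $\delta=2^{-\lambda/2}$. Each step runs as follows.

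1. While some $z\notin P$ has probability at least $\delta$, given $R$, of being the call of this step, the observer queries the first such $z$.
2. Suppose that the actual call $z$ is outside $P$ and that the other party made it at an earlier step $l'$. This is a collision: the observer receives the message $(l',z)$ and queries $z$. In every other case it receives $\bot$.
3. The party receives the answer to its call.

The digit $a_i$ is appended to $R$ after stage $i$ has ended.

Let $Q_j$ be the set of answered calls of party $j$. Let $V_j$ consist of its key and these answers. By construction, $Q_0\cap Q_1\subseteq P$ at all times. Let $\rho$ be the expected total number of collisions.

**Claim 4.1.** *We have $\rho\le192(m+n+1)/\lambda$. At the end of every stage, $I(V_0;V_1\mid R)\le6m+6n+8$.*

*Proof.* Stop the experiment at the end of any stage. Consider a query $z$ made by the observer when its record is $r$. Let $E_j$ be the event that $z\in Q_j$ at that moment. Since $z\notin P$, the events $E_0$ and $E_1$ are disjoint. For an event $E$, put
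$$\varphi_r(E)=\Pr[E\mid r]\cdot\big(\kappa-H(\mathcal O(z)\mid r,E)\big)\ge0 .$$
We sum $\varphi_r(E)$ over the observer's queries and take the expectation. Call the result $\Delta$ when $E$ is the sure event, $\Delta_j$ when $E=\neg E_j$, and $\Delta_*$ when $E=\neg E_0\wedge\neg E_1$. Claim B.1 in the appendix gives
$$\Delta\le12(\Delta_0+\Delta_1+\Delta_*).\tag{2}$$

Let $Z$ be the sum of the entropies of the digits and messages, each conditioned on the preceding record. The chain rule and Fact 2.3 give
$$\kappa\,\mathbb E|P|\le H(R)=Z+\kappa\,\mathbb E|P|-\Delta .\tag{3}$$
In particular $Z\ge\Delta$.

The *index* of a message is $l'$ or $\bot$. We bound its entropy by the cross-entropy with the weights $1-1/L$ on $\bot$ and $1/L^2$ on each $l'$. The entropies of all the indices then sum to at most
$$J:=2+2\rho\log L .$$

Next we apply the chain rule to $(V_j,R)$, taking the key first and the rest in chronological order.

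- The key and the digits cost at most $m+n$.
- A message costs only its index, because the announced point is a past or current call of party $j$.
- An answer at a point already in $Q_j\cup P$ costs nothing.
- Any other answer to party $j$ costs at most $\kappa$.
- An answer to the observer costs at most $\kappa\Pr[\neg E_j\mid r]-\varphi_r(\neg E_j)$, given $r$.

Hence
$$H(V_j,R)\le m+n+J+\kappa\,\mathbb E|Q_j\cup P|-\Delta_j .\tag{4}$$
The same count applies to $(V_0,V_1,R)$, where messages cost nothing. With $N=\mathbb E|Q_0\cup Q_1\cup P|$ and Fact 2.3, it gives
$$\kappa N\le H(V_0,V_1,R)\le2m+n+\kappa N-\Delta_* .\tag{5}$$
In particular $\Delta_*\le2m+n$.

Since $Q_0\cap Q_1\subseteq P$, we have $|Q_0\cup P|+|Q_1\cup P|=|Q_0\cup Q_1\cup P|+|P|$. We substitute (3), (4) and the left side of (5) into
$$I(V_0;V_1\mid R)=H(V_0,R)+H(V_1,R)-H(V_0,V_1,R)-H(R),$$
and obtain
$$I(V_0;V_1\mid R)+(Z-\Delta)+\Delta_0+\Delta_1\le2(m+n+J).\tag{6}$$
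All four terms on the left are nonnegative. By (2),
$$Z\le12\big((Z-\Delta)+\Delta_0+\Delta_1\big)+12\Delta_*\le48m+36n+24J .$$

Now consider the whole experiment. By Step 1, every message other than $\bot$ has conditional probability below $\delta$, so $Z\ge\rho\lambda/2$. Also $24J\le48+\rho\lambda/4$. Thus $\rho\lambda/4\le48(m+n+1)$, which is the first assertion. It implies $J\le2m+2n+4$, and (6) gives the second. ∎

### 4.2 From Few Collisions to an Attack

Let $r_0=\lfloor100\rho\rfloor$. A set $\Pi$ of words *describes the collisions* if every execution with at most $r_0$ collisions has a word in $\Pi$ with the following property. For each $i$, either party can replay $R$ to the end of stage $i$ from its key, the word and $a_1,\dots,a_{i-1}$. The replay follows a fixed procedure, which makes only the calls of that party and of the observer.

**Claim 4.2.** *If $m\le n\lambda$ and $\Pi$ describes the collisions, then $|\Pi|>2^{n/16-2}$.*

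*Proof.* We first build short lists of candidates for each digit. At the end of stage $i$, the vector $Y_j^{(i)}$ is a function of $(V_j,R)$. It is also a function of $(Y_{1-j}^{(i)},a_i)$. By Claim 4.1,
$$H(Y_j^{(i)}\mid R)\le I(V_0;V_1\mid R)+v\le S:=6m+7n+8 .$$
Let $\mathcal Y$ be the set of vectors that $Y_0^{(i)}$ or $Y_1^{(i)}$ takes with probability at least $2^{-100S}$ given $R$. It depends only on $R$, and $|\mathcal Y|\le2^M$ for $M=100S+1=O(\lambda^2)$. Call the stage *good* if both vectors lie in $\mathcal Y$. By Markov's inequality, this has probability at least $0.98$.

For $y\in\mathcal Y$ and a position $a$, consider the members of $\mathcal Y$ that agree with $y$ before position $a$. Put $a$ in $\mathrm{List}(y)$ if at most half of them also agree with $y$ at $a$. Each such position at least halves a set that contains $y$, so $|\mathrm{List}(y)|\le M$. For $y\notin\mathcal Y$, let the list be empty.

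The first position where two members of $\mathcal Y$ differ lies in one of their two lists. In a good stage, therefore,
$$a_i\in\mathrm{List}(Y_0^{(i)})\cup\mathrm{List}(Y_1^{(i)}).$$

We next bound the work of the observer. Each query in Step 1 is the actual call with conditional probability at least $\delta$, and at most one query per step can be that call. The expected total number of queries is thus at most $L/\delta+L$.

By Markov's inequality, the following events hold together with probability at least $1-0.04-0.01-0.01=0.94$:

- at least $h/2$ stages are good;
- there are at most $r_0$ collisions;
- the observer makes at most $200L/\delta$ queries.

Suppose that $|\Pi|\le2^{n/16-2}$. We define a test on a key of party $j$ and a candidate $\alpha$. For every word of $\Pi$, the test replays the stages along the digits of the candidate. It stops a replay that exceeds $200L/\delta$ observer queries or reaches an impossible record. It accepts if some replay has $a_i\in\mathrm{List}(Y_j^{(i)})$ in at least $h/4$ stages. The test makes at most $201|\Pi|L/\delta\le2^\lambda$ calls.

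When the three events hold, one of the two parties accepts the true $\alpha$. Some fixed party $j$ thus accepts it with probability at least $0.47$.

Now draw the candidate independently of the key and the oracle. For a fixed word, the list of stage $i$ is determined before $a_i$ is read, so it contains $a_i$ with conditional probability at most $M/K$. We take a union bound over words and sets of stages. Since $16M\le\sqrt K$ and $hv\ge n/2$, the acceptance probability is at most
$$|\Pi|\,2^h(M/K)^{h/4}\le|\Pi|\,K^{-h/8}\le|\Pi|\,2^{-n/16}\le1/4 .$$
By averaging, there are $\alpha$ and $\alpha'$ whose keys the test for $\alpha$ distinguishes with advantage at least $0.22$. This contradicts privacy. ∎

### 4.3 The Cost of the Seeds

**Proof of Theorem 2.** We may assume $m\le n\lambda$. Take $v=\lceil5\log\lambda\rceil$, so that $\log L=O(\log(\lambda T))$.

Describe each collision by its two step numbers. One of the two steps belongs to the replaying party, which therefore knows the announced point. There are at most $L^{2r_0}$ such descriptions. Claim 4.2 gives $200\rho\log L>n/16-2$. By Claim 4.1,
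$$m+n+1\ge\rho\lambda/192=\Omega\big(n\lambda/\log(\lambda T)\big).$$
Since $\log(\lambda T)\le c\lambda$, the term $n+1$ is absorbed when $c$ is small. ∎

**Proof of Theorem 3, first term.** Again assume $m\le n\lambda$, and fix $\beta\ne0$. Take $K=2^n$, so that there is a single stage. Both parties go through the labels in the same order, and collisions occur only at steps of party 1.

Consider such a step, with label $z$, after the observer's queries in Step 1. The replaying party looks at its own call under $z$. If this call is in $P$, there is no collision. Otherwise it reads one bit. A 1 means that the two calls under $z$ are equal, which is a collision. A 0 means that they differ.

At most $r_0$ ones and $d$ zeros are read. After padding, $\binom{d+r_0}{r_0}$ words suffice. If $r_0\le\gamma n$, this number is at most $(e(c_1+\gamma)/\gamma)^{\gamma n}$, which contradicts Claim 4.2 for a small constant $\gamma>0$. Hence $\rho=\Omega(n)$, and Claim 4.1 gives $m=\Omega(n\lambda)$. ∎

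### 4.4 The Cost of the Payload

**Intuition.** Resampling one party's view given the other's adds a random comparison function to the outputs. After many such steps the accumulated payloads no longer fit in a key, so the oracle answers must carry them. We show that this uses $\Omega(\ell)$ bits of key at each of $\Omega(n/\log(nT))$ scales.

**Proof of Theorem 3, second term.** We may assume $\ell\ge\lambda$, since otherwise the first term dominates. We may also assume $m\le n\ell$. The keys and the oracle determine $\beta$, so $2m\ge\ell$.

Draw $\alpha$ and $\beta$ uniformly and independently. Let $\Lambda$ be the set of all labels used, in any fixed order. Let $A_j(z)$ be the answer that party $j$ obtains under label $z$, and put $V_j=(k_j,A_j)$. This view determines $y_j(x)$ for all $x$.

Let $U$ be the set of labels under which the calls differ. Then $H(U)\le\eta:=d(n+\log T+1)$. When $c$ is small, $1+n+\eta\le\ell/10$.

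Computing $V_j$ from $k_j$ takes at most $2^nT\le2^\lambda$ calls. By privacy, $\alpha$ given $V_j$ is on average within statistical distance $1/5$ of uniform. The same holds for $\beta$ given $(\alpha,V_j)$. Coupling $\beta$ with a uniform element and applying Fano's inequality gives
$$H(\beta\mid\alpha,V_j)\ge4\ell/5-1 .\tag{7}$$

Define the *charge* of a label as $\mu(z)=(\mu_0(z)+\mu_1(z))/2$, where
$$\mu_j(z)=\kappa\Pr[z\in U]-H\big(A_j(z)\mid\alpha,\beta,U,V_{1-j},(A_j(z'))_{z'<z}\big).$$
It is nonnegative because $A_0=A_1$ outside $U$. We write $\mu(F)$ for the total charge of a set $F$.

The two views determine $\mathcal O$ on $|\Lambda|+|U|$ points. Fact 2.3 and the chain rule give
$$\kappa(|\Lambda|+\mathbb E|U|)\le H(V_0,V_1\mid\alpha,\beta)\le2m+\eta+\kappa(|\Lambda|+\mathbb E|U|)-\sum_z\mu_j(z).$$
Therefore
$$\mu(\Lambda)\le2m+\eta .\tag{8}$$

Let $K$ now be the least power of two that is at least $80(n+\kappa T/\ell)$, and let $h=\lfloor n/\log K\rfloor$. Note that $\log K=O(\log(nT))$. For $0\le i\le h$, *grid $i$* consists of the inputs that are multiples of $2^n/K^i$. It cuts the domain into $K^i$ cells. Let $\Lambda_i$ be the set of labels used by grid $i$. These sets are nested, and $|\Lambda_i|\le K^iT$.

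**Claim 4.3.** *For $1\le i\le h$, the set $F=\Lambda_i\setminus\Lambda_{i-1}$ has $\mu(F)\ge\ell/4$.*

*Proof.* Let $s=K^i/4$, which is even, and let $\xi=\kappa\,\mathbb E|U\cap F|$. Draw $W_0$ with the distribution of $V_0$. For $t=1,\dots,s$ and $j=t\bmod2$, draw $(\alpha_t,\beta_t,U_t,W_t)$ from the distribution of $(\alpha,\beta,U,V_j)$ given $V_{1-j}=W_{t-1}$. Each step of this Markov chain is distributed as an honest execution.

Let $B_t$ be the list of answers of $W_t$ on $U_t\cap F$. Put $X_t=(\alpha_t,\beta_t,U_t,B_t)$ and $X=(X_1,\dots,X_s)$. We use the Markov property, then (7) and the definition of the charges, noting that conditioning cannot increase entropy:
$$H(X\mid W_0)\ge\sum_tH(X_t\mid W_{t-1})\ge s\big(4\ell/5-1+\xi-\mu(F)\big).\tag{9}$$

For an upper bound, we describe $X$ given $W_0$ in three parts.

1. Give all the $\alpha_t$, $U_t$ and $B_t$. This costs at most $s(n+\eta+\xi)$. It determines the answers of $W_s$ on $F$, since step $t$ changes answers only on $U_t$.
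2. Give the key of $W_s$ and its answers on $\Lambda_{i-1}$. This costs at most $m+\kappa K^{i-1}T$. The outputs of $W_0$ and $W_s$ on grid $i$ are now known. By correctness, their difference at $x$ is $\sum_t(-1)^{t-1}\beta_t\mathbb 1[x\le\alpha_t]$. Taking consecutive differences, we obtain for each cell the signed sum of the $\beta_t$ whose $\alpha_t$ lies in that cell.
3. Give $\beta_t$ whenever the cell of $\alpha_t$ contains an earlier $\alpha_{t'}$. The cell sums determine the remaining payloads. Such a repetition has probability at most $1/5+(t-1)/K^i$, so this part costs at most $s\ell(1/5+1/8)$.

Comparing the total with (9),
$$\mu(F)\ge\frac{19\ell}{40}-(1+n+\eta)-\frac{4(m+\kappa T)}{K}\ge\frac{19\ell}{40}-\frac\ell{10}-\frac\ell{20}\ge\frac\ell4 .\qquad∎$$

The $h$ sets $F$ are disjoint, so (8) gives $2m+\eta\ge h\ell/4$. Together with $2m\ge\ell$ and $\eta\le\ell/10$, this yields $m=\Omega((h+1)\ell)=\Omega(n\ell/\log(nT))$. Theorem 3 follows. ∎

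### 4.5 Discussion

For $\log n\le w\le n$, our scheme has $\log(nT)=O(w)$ and keys of $O(n\lambda+n\ell/w)$ bits. It is therefore optimal up to a constant factor among the schemes of Theorem 3. With $T=\mathrm{poly}(\lambda)$, the optimum in that class is $\Theta(n\lambda+n\ell/\log\lambda)$.

For unrestricted schemes, Theorem 2 leaves a factor $\log\lambda$ open in the seed term, and we do not prove the payload term. Both lower bounds are asymptotic and give no useful figure at $\lambda=128$. The sizes in Table 1 are exact, but we have not measured running times.

## 5 Conclusion

Comparison does not need a payload correction at every level of the tree. One correction every $w$ levels is enough, under the same assumption as before and with perfect correctness. In the random oracle model, the remaining $n\lambda$ bits are necessary up to a logarithmic factor. For oblivious schemes with linear divergence, both terms are necessary up to a constant factor.

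## A Security Proof of the Comparison Scheme

We use the hybrid method of [5]. Fix $j$, $\alpha$ and $\beta$. For $0\le i\le n+1$, let $\mathsf{Hyb}_i$ be the distribution of $k_j$ when $G(s_{1-j})$ is replaced by a fresh uniform value in iterations $0,\dots,i-1$ of Algorithm 1. Thus $\mathsf{Hyb}_0$ is the real key.

In every hybrid, $t_0\oplus t_1=1$ throughout. Moreover, the state of party $j$ at the start of an iteration is determined by $\alpha$, its root seed and the earlier corrections.

**Claim A.1.** *A distinguisher between $\mathsf{Hyb}_i$ and $\mathsf{Hyb}_{i+1}$ yields a distinguisher for $G$ with the same advantage.*

*Proof.* Consider the seed $s_{1-j}$ at the start of iteration $i$, in either hybrid. It is uniform and independent of the root seed of party $j$ and of the earlier corrections. For $i=0$ this holds by definition. For $i>0$, the seed is $\sigma^a_{1-j}\oplus t_{1-j}CW_{i-1}$, and the uniform string $\sigma^a_{1-j}$ of iteration $i-1$ is used nowhere else.

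The rest of the algorithm uses this seed only through $G(s_{1-j})$. Substituting the challenge for that value produces $\mathsf{Hyb}_i$ if the challenge is pseudorandom, and $\mathsf{Hyb}_{i+1}$ if it is uniform. ∎

**Claim A.2.** *$\mathsf{Hyb}_{n+1}$ is uniform.*

*Proof.* The root seed is uniform. Condition on it and on the corrections produced before iteration $i$. The corrections $CW_i$, $\theta_i$ and $C_i$, when present, are masked by $\sigma_{1-j}^{1-a}$, $\tau_{1-j}$ and $\pm g_{1-j}$ respectively. These masks are fresh, uniform and independent. ∎

Summing over the $n+1$ hybrid steps completes the proof of Theorem 1.

## B An Entropy Inequality

**Claim B.1.** *Let $W$ take values in $\{0,1\}^\kappa$, and put $\varphi(E)=\Pr[E]\,(\kappa-H(W\mid E))$. For disjoint events $E_0$ and $E_1$,*
$$\kappa-H(W)\le12\big(\varphi(\neg E_0)+\varphi(\neg E_1)+\varphi(\neg E_0\wedge\neg E_1)\big).$$

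*Proof.* Let $\psi(x)=(1+x)\ln(1+x)-x$ for $x\ge-1$. Then $\psi(0)=\psi'(0)=0$ and $\psi''(x)=1/(1+x)$. The function $\chi(x)=\psi(|x|)$ is even and convex, and it has three properties.

- We have $\chi\le\psi\le4\chi$ on $[-1,\infty)$, because $x^2/4\le\psi(x)\le\psi(-x)\le x^2$ for $x\in[0,1]$.
- We have $\chi(3x)\le9\chi(x)$, by comparing second derivatives.
- We have $\chi(x)\le p\,\chi(x/p)$ for $0<p\le1$, by convexity.

For an event $E$ of probability $p$, put $x_E(a)=2^\kappa\Pr[E\wedge W=a]-p$. With $a$ uniform in $\{0,1\}^\kappa$,
$$\varphi(E)\ln2=\mathbb E_a\big[p\,\psi(x_E(a)/p)\big]\ge\mathbb E_a\big[\chi(x_E(a))\big].\tag{10}$$
If $p=0$, we take all three terms to be 0.

Let $x_1,x_2,x_3$ be the functions attached to $\neg E_0$, $\neg E_1$ and $\neg E_0\wedge\neg E_1$. Since $E_0$ and $E_1$ are disjoint, the function attached to the sure event is $x=x_1+x_2-x_3$. Pointwise,
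$$\psi(x)\le4\chi(x)\le\tfrac43\sum_i\chi(3x_i)\le12\sum_i\chi(x_i).$$
Averaging over $a$ and applying (10) proves the claim. ∎
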